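# Transfer learning from many sparse networks under latent space model: a square-root threshold for node overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

A source network is often much larger than the target, and each of its extra nodes brings an unknown latent vector. We study when these nuisance vectors limit transfer under the logistic latent space model. We assume a fixed latent dimension, bounded parameters, nondegenerate latent vectors, known sparsity levels and a known transferable set. Suppose that each of $L$ sources has $N\ge 2n$ nodes and degrees of order $d$, and shares the latent vectors of the $n$ target nodes, where $n$ and $d$ exceed a large constant. The oracle squared error per node from these sources is $1/(Ld)$. We give a two-stage algorithm that attains it, even at bounded degree, once $n$ exceeds $\sqrt N$ by a power of $\log(Ld)$. A second estimator attains it when $d\ge C\log(NL)$. Conversely, if $L\ge (Ne^d)^C$ and $n=o(\sqrt N)$, no estimator attains it. For such $L$ and bounded $d$, the minimax rate is $L^{-1}\max(1,N/n^2)^2$ up to a power of $\log L$. The bounds extend to unequal sources whose latent vectors differ from those of the target.

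## 1 Introduction

The latent space model represents every node by a vector and lets the probability of an edge depend on the vectors of its endpoints (Hoff et al., 2002; Ma et al., 2020). A node of degree $d$ can be located only up to a squared error of order $1/d$. A small or sparse network must therefore borrow information from other networks.

Joint estimation from several networks on one node set is well developed. He et al. (2025) and Tian et al. (2024) obtain the oracle rate for dense networks, up to logarithms, while the number of networks is at most of the order of the number of nodes. Beyond that point their bounds stop improving because of layer-specific parameters. This is an incidental parameter problem (Neyman and Scott, 1948). Xie and Huang (2026) develop inference for a slowly growing number of dense layers, and Liu et al. (2026) do so for degree effects of low rank.

In transfer learning the sources may be much larger than the target. Jalan et al. (2024) estimate the target's edge probabilities from one such source. Fang, Qin and Fan (2025) introduced the setting studied here, in which many sources contain the target nodes and each has its own degree parameters and extra nodes. Their Frobenius error bound is of order one, as for a dense target alone, and they leave open how the sources reduce it.

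When the sources are large, almost every edge at a target node leads to an extra node. When they are also sparse, the extra nodes cannot be located consistently, however many sources there are. We show that the cost of this depends on the overlap. Take $L\ge N^C$ sources with $N$ nodes and degree $d$, which share the $k$-dimensional latent vectors of $n$ target nodes. Under the conditions of Section 3.2, the minimax rate is as follows.

| | $n\ge\sqrt N\log^{2k+6}(Ld)$ | $n=o(\sqrt N)$ |
|---|---|---|
| $d\ge C\log L$ | $1/(Ld)$ | $1/(Ld)$ |
| $C\le d\le c\log L$ | $1/(Ld)$ | larger by a factor of at least $cN/n^2$ |

Our contributions are threefold.

First, we show that errors in the extra nodes distort the target's latent space only by a smooth map. The edges at extra nodes therefore locate the latent matrix in a subspace of polylogarithmic dimension, even at bounded degree. The few edges among target nodes then remove the distortion (Theorem 1). A linear analogue appears in Chen et al. (2026), where proxy embeddings determine the positions up to a linear map that the network fixes.

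Second, we prove that those few edges are indispensable. Randomizing the nuisance parameters of at most four nodes per source hides a small change of scale from all other edges (Theorem 2). With many sources, this lower bound matches Theorem 1 up to logarithms.

Third, we show that a degree of order $\log(NL)$ removes the need for a large overlap (Theorem 3).

## 2 Models and notations

Index the target by $l=0$ and the transferable sources by $l=1,\dots,L$. The target has $n$ nodes, called *shared*. Source $l$ has $N_l$ nodes, namely the shared nodes and its own *extra* nodes. All edges are independent, with
$$
\operatorname{logit}P(A^l_{vv'}=1)=\Theta^l_{vv'}=\log\rho_l+\beta^l_v+\beta^l_{v'}+z_v^{l\top}z^l_{v'},\qquad v\ne v'. \tag{1}
$$
The same formula defines $\Theta^l_{vv}$. This is the model of Fang et al. (2025), with the sparsity level $\rho_l\in(0,1]$ separated from the degree parameters.

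Let $Z\in\mathbb R^{n\times k}$, with rows $z_i$, be the latent matrix of the target. Let $U_{0l}$ and $U_l$ be the latent matrices of the shared and extra nodes of source $l$, and write $u_j$ for the rows of $U_l$. We do not centre the two groups separately, since that would force their centroids to coincide. Put
$$
d_0=n\rho_0,\quad d_l=N_l\rho_l,\quad D=\sum_{l\ge1}d_l,\quad
\omega_l=\min\{n^2\rho_l,(n^2\rho_l)^2\},\quad \Omega=\sum_{l\ge0}\omega_l .
$$
Thus $D$ is the order of a shared node's total degree in the sources. The quantity $\Omega$ is the order of the expected number of edges among shared nodes, counting only networks that have at least two such edges.

Let $J$ be the centring matrix of the appropriate size, and let $O$ range over orthogonal matrices. The loss is
$$
\operatorname{err}(\hat Z)=n^{-1}\min_O\|\hat Z-JZO\|_F^2 .
$$
The constants $M$ and $\nu$ are specified in Section 3.2. Positive constants $c,C$ depend only on $(k,M,\nu)$ and may change from line to line. To *clip* a vector is to project it onto the ball of radius $2M$. For symmetric $H$, let $\mathcal S(H)$ be a $k$-column factor of its best positive semidefinite approximation of rank at most $k$, with rows clipped. Finally, $\sigma(x)=1/(1+e^{-x})$.

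## 3 Transfer learning for networks

### 3.1 Two-stage transfer learning algorithm

The algorithm uses constants $K_1,K_2,h,c_0,M_1$, which depend only on $(k,M,\nu)$ and are chosen in the proofs.

A *probe* is a set $W$ of extra nodes of one source, used to obtain rough estimates. We first maximize the likelihood of the edges inside $W$ over
$$
\Theta=(\log\rho_l)11^\top+\beta1^\top+1\beta^\top+G,\qquad \|\beta\|_\infty\le M,\quad G\succeq0,\quad G_{jj}\le M^2 .
$$
For $j\in W$, let $\hat z_j$ be row $j$ of $\mathcal S(J\hat GJ)$. Let $\hat\beta_j$ be the mean of row $j$ of $\hat\Theta-(\log\rho_l)11^\top$, minus half its grand mean. Holding these fixed, we estimate $(\beta_v,z_v)$ for each $v\notin W$ by maximizing the likelihood of the edges between $v$ and $W$ over $|\beta_v|\le2M^2$, $\|z_v\|\le2M$.

**Transferring stage.** Split the extra nodes of source $l$ at random into as many triples of disjoint sets $(S,W,W')$ as possible, with $|S|=\lceil K_1/\rho_l\rceil$ and $|W|=|W'|=\lceil K_2/\rho_l\rceil$. Shuffle the triples of all sources and keep the first $B=2^q$, with $q$ maximal. Then $B\asymp D$. Index them by $b=0,\dots,B-1$, and let $\hat Z^b$ be the estimate of the shared latent vectors from probe $W_b$. For each $b\ge1$ we do the following.

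1. Let $\hat O_b$ minimize $\|J\hat Z^bO-J\hat Z^0\|_F$. Label each $j\in S_b$ by $\hat u_j=\hat O_b^\top\hat z_j$, where $\hat z_j$ comes from probe $W_b$.
2. Let $\pi_{bi}$ be the probability that shared node $i$ has exactly one neighbour in $S_b$, and let $\hat\pi_{bi}$ be its plug-in estimate from probe $W'_b$. Both exceed a constant $\pi_0=\pi_0(M,K_1)>0$.
3. If $i$ has exactly one neighbour $j\in S_b$, set $X_{bi}=\hat u_j$ and $R_{bi}=1/\hat\pi_{bi}$. Otherwise set both to zero.

Let $X_b$ have rows $X_{bi}$, and let $R_b=\operatorname{diag}(R_{bi})$. Conditioning on exactly one neighbour eliminates $\beta_i^l$, as in Rasch (1960). The conditional mean of $X_{bi}$ is $m_b(z^l_i)$, where
$$
m_b(z)=\frac{\sum_{j\in S_b}\exp(\beta^l_j+z^\top u_j)\,\hat u_j}{\sum_{j\in S_b}\exp(\beta^l_j+z^\top u_j)} . \tag{2}
$$
This map is unknown, but it is analytic and common to all shared nodes. Plain averaging over $b$ would lose this property, because the missing entries depend on the $\beta_i^l$. We therefore iterate an augmented inverse probability weighting step (Robins et al., 1994).

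Cover the ball of radius $2M$ by disjoint cubes $Q$ with side $h$ and centres $y_Q$. Let $\phi(y)\in\mathbb R^p$ list the functions $1\{y\in Q\}\{(y-y_Q)/h\}^a$, $a\in\{0,\dots,q\}^k$. Then $p\le Cq^k$ and $\|\phi(y)\|\le C$. Start from $I_0=\{1,\dots,n\}$ and $Y^0=0$. Round $t=1,\dots,q$ uses the batch $2^{t-1}\le b<2^t$ and has two steps.

(a) Let $\Phi$ have rows $\phi_i=\phi(Y_i^{t-1})$, $i\in I_{t-1}$. Put $\lambda=n/B$ and $\Sigma=\lambda I+\Phi^\top\Phi$. While some row has $\phi_i^\top\Sigma^{-1}\phi_i>c_0/q$, delete it and update $\Phi$ and $\Sigma$. Call the remaining nodes $I_t$, and restrict $X_b$ and $R_b$ to them. (Cohen et al., 2015, use a related leverage reduction.)

(b) If $\lambda I+\Phi^\top R_b\Phi\succeq(\pi_0/2)\Sigma$, put
$$
H_b=R_b+(I-R_b)\Phi(\lambda I+\Phi^\top R_b\Phi)^{-1}\Phi^\top R_b ,
$$
and otherwise put $H_b=0$. Let $Y^t$ be the batch average of $H_bX_b$, with rows clipped.

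The output is a subspace $\mathcal V\subset\mathbb R^n$. It is spanned by the indicators of the deleted nodes and the $p$ coordinates of $i\mapsto\phi(Y^q_i)1\{i\in I_q\}$.

**Debiasing stage.** We fit the tetrad logit of Charbonneau (2017) and Graham (2017) on $\mathcal V$. For a quadruple $\tau=(i,j,i',j')$ of distinct shared nodes, put
$$
\Gamma_\tau(G)=G_{ij}+G_{i'j'}-G_{ij'}-G_{i'j},\qquad
T^l_\tau=A^l_{ij}A^l_{i'j'}(1-A^l_{ij'})(1-A^l_{i'j}).
$$
With $T_\tau=\sum_{l\ge0}\omega_lT^l_\tau/(\Omega\rho_l^2)$ and $\ell(x)=\log(1+e^{-x})$, let
$$
\hat G\in\arg\min\Big\{\sum_\tau T_\tau\,\ell(\Gamma_\tau(G)):\ G=G^\top,\ \operatorname{col}(G)\subset\mathcal V,\ \|G\|_{\max}\le M_1^2\Big\}. \tag{3}
$$
Tetrads do not involve the diagonal, so we impute it, following Zhang et al. (2022). Let $\mathcal U$ be the orthogonal projection of symmetric matrices onto those with zero diagonal and zero row sums. Starting from $Z^{(0)}=0$, iterate
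$$
Z^{(s+1)}=\mathcal S\big(\mathcal U\hat G+(I-\mathcal U)(JZ^{(s)}Z^{(s)\top}J)\big). \tag{4}
$$

> **Algorithm 1.** *Input:* the networks, their sparsity levels, and $k,M,\nu$.
> 1. *Transferring stage:* compute $\mathcal V$ from the edges that touch extra nodes.
> 2. *Debiasing stage:* solve (3) using the edges among shared nodes, and run (4) for $q$ steps.
>
> *Output:* $\hat Z=Z^{(q)}$.

Every step is a convex program or a matrix computation of polynomial size.

### 3.2 Theoretical result

Fix $k$, $M\ge2\sqrt k$ and $0<\nu\le1/8$. These constants and the $\rho_l$ are known. We assume the following conditions.

- **(C0)** $|\beta_v^l|\le M$ and $\|z^l_v\|\le M$ for all $l$ and $v$.
- **(C1)** The rows of $Z$, and the rows of each $U_l$, have empirical covariance at least $\nu I_k$.
- **(C2)** $\|U_{0l}-Z\|_*\le\delta$ for $l\ge1$.
- **(C3)** For a large constant $C_0$, we have $n\ge C_0$, $n^2\rho_0\ge1$, and $N_l\ge2n$, $d_l\ge C_0$ for $l\ge1$.

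Condition (C2) is the transferability condition of Fang et al. (2025). Neither of our estimators needs to know $\delta$. No distribution is assumed for the extra nodes, and the target's degree may tend to zero.

Define the *minimax rate* $\mathcal R$ as the infimum of all $r$ for which some estimator, possibly randomized, has $P\{\operatorname{err}(\hat Z)\le r\}\ge0.9$ at all parameters satisfying (C0)–(C2). Define the *oracle rate* as
$$
r_*=1/D+\delta^2/n .
$$

**Proposition 1.** *Under (C0)–(C3), $\dim\mathcal V\le C\log^{k+3}D$. With probability at least $0.95$, there is a matrix $Z^\circ$ with columns in $\mathcal V$ and rows of norm at most $M_1$ such that $n^{-1}\|Z^\circ-Z\|_F^2\le Cr_*$.*

**Theorem 1.** *Under (C0)–(C3), with probability at least $0.9$, Algorithm 1 satisfies*
$$
\operatorname{err}(\hat Z)\le C\Big(r_*+\frac{\Lambda}{\Omega}\Big),\qquad \Lambda=\min(n,\log^{k+3}D)^4 .
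$$

The next theorem shows that the term in $\Omega$ is necessary when there are many sources.

**Theorem 2.** *Assume (C3), and let $\bar N=\max_{l\ge1}N_l$ and $\bar d=\max_{l\ge1}d_l$. Then*
$$
\mathcal R\ge c\left[\frac1{D+d_0}+\min\Big\{\frac{\delta^2}n,\frac1{1+d_0}\Big\}+\min\Big\{\frac1\Omega,\ (\bar Ne^{\bar d})^{-C}\Big\}\right].
$$

The first two terms hold even if all degree parameters and extra nodes are known. The third is the price of not knowing them. Its exponential dependence on the degree cannot be removed, by the following result.

**Theorem 3.** *Assume (C3) and $d_l\ge C_1\log(N_lL)$ for all $l\ge1$, where $C_1$ is a large constant. Then $\mathcal R\le Cr_*$.*

**Corollary 1.** *Assume (C3), with $N_l=N$ and $d_l=d$ for $l\ge1$. Suppose that transfer is worthwhile, in the sense that $d_0\le Ld$ and $\delta^2/n\le1/(1+d_0)$.*

*(a) If $n^2\ge N\Lambda$ or $d\ge C\log(NL)$, then $\mathcal R\asymp r_*$.*

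*(b) If $L\ge(Ne^d)^C$, then*
$$
c(r_*+\gamma)\le\mathcal R\le C(r_*+\Lambda\gamma),\qquad
\gamma=\frac1{Ld}\max\Big\{\frac N{n^2},\frac{N^2}{n^4d}\Big\}.
$$

*(c) If $d\ge C\log N$, then for every $L$,*
$$
c\big(r_*+\min\{e^{-Cd},1/\Omega\}\big)\le\mathcal R\le C\big(r_*+\min\{e^{-cd},\Lambda/\Omega\}\big).
$$

For example, take $\delta=0$, bounded $d$, $n=N^a$ with $0<a<1$, and $L$ a large fixed power of $N$. The minimax rate is then of order $1/L$ for $a>1/2$. For $a\le1/2$ it is $N^{2-4a}/L$ up to logarithms. All proofs are in the supplementary material.

## 4 Conclusion

The extra nodes of source networks cost nothing in rate if the overlap is slightly larger than $\sqrt N$, or if the degree is at least a large multiple of $\log(NL)$. With many exactly transferable sources, one of these conditions is necessary, up to a logarithmic factor in the first.

Three limitations remain. Our bounds do not match in general when $n\ll\sqrt N$, $d\ll\log N$ and $L<N^C$ hold together. The power of the logarithm and the constants are not optimized, and we have not studied the estimators numerically. Finally, we take the transferable set as given.

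## Supplementary material

Symbols introduced within a section are local to it.

For matrices with $k$ columns, Lemma 5.4 of Tu et al. (2016) states that
$$
\min_O\|X'-XO\|_F^2\le\frac{\|X'X'^\top-XX^\top\|_F^2}{2(\sqrt2-1)\lambda_{\min}(X^\top X)}.
$$
Hence, if $X$ has $m$ rows of norm at most $2M$ and $X^\top X\succeq(\nu m/4)I$, then
$$
\min_O\|\mathcal S(H)-XO\|_F^2\le Cm^{-1}\|H-XX^\top\|_F^2. \tag{5}
$$

### S1 Accuracy of a probe

A *frame* is a pair $(O,\mu)$ with $\|\mu\|\le M$. In this frame, node $v$ has parameters
$$
x_v=\big(\beta_v+\mu^\top z_v-\|\mu\|^2/2,\ O^\top(z_v-\mu)\big).
$$
They give the same $\Theta$ and satisfy the constraints used for nodes outside a probe.

Call a node set *regular* if its latent covariance is at least $(\nu/4)I$. The covariance of a uniformly drawn set of $w$ nodes differs from that of the population by at most $C/w$ in mean square. So if the population covariance is at least $(\nu/2)I$, the set is regular with probability at least $1-C/w$.

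**Lemma 1.** *Let $W$ be a regular probe of size $w$, with $w\rho\ge K\ge1$. There are a frame and a variable $\xi$, both determined by the edges $A_W$ inside $W$, such that $\mathrm E\xi\le CK^{-1/2}$ and*
$$
\mathrm E(\|\hat x_v-x_v\|^2\mid A_W)\le\xi\qquad\text{for every }v\notin W .
$$

*Proof.* The first step follows Guédon and Vershynin (2016). On the feasible set, $\sigma'\asymp\rho$. Comparing the maximizer with the truth and applying Grothendieck's inequality gives
$$
c\rho\sum_{j<j'}(\hat\Theta-\Theta)_{jj'}^2\le\langle A_W-\mathrm EA_W,\hat\Theta-\Theta\rangle\le C\max_{x,y\in\{\pm1\}^w}x^\top(A_W-\mathrm EA_W)y .
$$
By Bernstein's inequality and a union bound, the maximum has mean at most $Cw(\sqrt{w\rho}+1)$. The diagonal errors are bounded, so $w^{-2}\mathrm E\|\hat\Theta-\Theta\|_F^2\le CK^{-1/2}$.

Let $\mu$ be the centroid of $W$, and take $O$ from (5). Applied to the true $\Theta$, the row-mean formula gives the degree parameters in this frame. Therefore $\xi_0=w^{-1}\sum_{j\in W}\|\hat x_j-x_j\|^2$ has mean at most $CK^{-1/2}$.

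Now condition on $A_W$. If $\xi_0\le c$, the vectors $(1,\hat z_j)$ have second moment matrix at least $cI$. The log-likelihood of node $v$, divided by $w\rho$, is then $c$-strongly concave. Its gradient at $x_v$ has mean $O(\sqrt{\xi_0})$ and variance $O(1/K)$. This proves the claim with $\xi=C(\xi_0+1/K)$. If $\xi_0>c$, the claim holds by boundedness. ∎

### S2 Proof of Proposition 1

**Step 1: dimension.** Each deletion multiplies $\det\Sigma$ by $1-\phi_i^\top\Sigma^{-1}\phi_i\le e^{-c_0/q}$, while $\lambda^p\le\det\Sigma\le(\lambda+Cn)^p$. A round therefore deletes at most $Cpq^2$ nodes, and $\dim\mathcal V\le p+Cpq^3\le Cq^{k+3}$.

For the second claim we may assume that $\delta^2/n$ is below a small constant, since otherwise $Z^\circ=0$ suffices. We choose $h$ and $K_1$ first, then a small $\epsilon\le\pi_0/2$, then $K_2$ and $c_0\le\epsilon$, and finally $C_0$.

**Step 2: a good event.** Let $\mathcal F$ be generated by the ordered triples, the edges among extra nodes, and the edges between shared nodes and the $W_b$. The maps $m_b$ are $\mathcal F$-measurable. Given $\mathcal F$, the pairs $(R_{bi},X_{bi})$ are independent over $(b,i)$, and
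$$
\mathrm E(R_bX_b\mid\mathcal F,R_b)=R_b\,m_b(U_{0l}). \tag{6}
$$
Here $l$ is the source of triple $b$, and $m_b$ acts on rows.

Let $(O_b,\mu_b)$ be the frame of $W_b$, taken as $(I,0)$ if $W_b$ is not regular. Define
$$
g_b=\frac1{|S_b|}\sum_{j\in S_b}\|O_0\hat u_j-(u_j-\mu_b)\|+\|\operatorname{Cov}(S_b)-\operatorname{Cov}(U_l)\|,\qquad
\kappa_b=\max_i|\mathrm E(R_{bi}\mid\mathcal F)-1| .
$$
Comparing $\hat O_b$ with $O_b^\top O_0$ gives
$$
\|JZ(O_b\hat O_b-O_0)\|_F\le2\|J\hat Z^b-JZO_b\|_F+2\|J\hat Z^0-JZO_0\|_F .
$$
By (C1), (C2) and Lemma 1, $\mathrm Eg_b\le C(K_1^{-1/2}+K_2^{-1/4}+\delta/\sqrt n)$, with $C$ independent of $K_1$ and $K_2$.

Next, $\pi_{bi}=\sum_je^{\Theta_{ij}}/\prod_j(1+e^{\Theta_{ij}})$, where $j$ ranges over $S_b$. Hence $|\pi_{bi}/\hat\pi_{bi}-1|$ is at most $C(K_1)$ times the average of $|\hat\Theta_{ij}-\Theta_{ij}|$ over $S_b$. The bound in Lemma 1 is uniform in $v$, so $\mathrm E\kappa_b\le C(K_1)K_2^{-1/4}$.

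The Jacobian $\nabla m_b(z)$ is the covariance of $\hat u_j$ and $u_j$ under the normalized weights in (2). For $\|z\|\le M$ these weights are of order $1/|S_b|$. Thus, for unit vectors $a$,
$$
a^\top O_0\nabla m_b(z)a\ge c_2-C_2g_b ,
$$
with $c_2,C_2$ independent of $K_1,K_2$.

The triples $b\ge1$ are in random order, so the running averages of $g_b$ and of $\kappa_b$ are nonnegative reverse martingales. A batch average is at most twice a running average. Take $K_1$ and then $K_2$ large. By Doob's inequality, there is an event $\mathcal G\in\mathcal F$ of probability at least $0.98$ on which, in every batch, the average of $g_b$ is at most $c_2/(2C_2)$ and the average of $\kappa_b$ is at most $\epsilon$.

Let $\bar m_t$ be the average of $m_b$ over batch $t$. On $\mathcal G$, for $z,z'$ in the ball of radius $M$,
$$
\|\nabla\bar m_t(z)^{-1}\|\le C,\qquad\|z-z'\|\le C\|\bar m_t(z)-\bar m_t(z')\|. \tag{7}
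$$
From now on we condition on $\mathcal F$ and work on $\mathcal G$.

**Step 3: polynomial approximation.** Let $f$ be the identity or any $m_b$. We claim that for each $t$ there is $\theta\in\mathbb R^{p\times k}$ with $\|\theta\|_F\le C$ and
$$
\|\theta^\top\phi(y)-f(z)\|\le C\big(\|y-\bar m_t(z)\|+1/B\big)\qquad(\|y\|\le2M,\ \|z\|\le M). \tag{8}
$$
When $\|\operatorname{Im}z\|\le1/M$, every term in the denominator of (2) has argument in $[-1,1]$. So all $m_b$ are holomorphic and uniformly bounded there. By (7) and the inverse function theorem, there is a constant $r_0$ with the following property. For each real $z_0$ with $\|z_0\|\le M$, the map $F=f\circ\bar m_t^{-1}$ is holomorphic and bounded by $C$ on the complex ball of radius $r_0$ about $\bar m_t(z_0)$. After decreasing $r_0$, the second part of (7) ensures that $F(\bar m_t(z))=f(z)$ whenever $z$ is real, $\|z\|\le M$, and $\bar m_t(z)$ lies in this ball.

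Take $h=r_0/(10\sqrt k)$. For a cube $Q$ within distance $h$ of some $\bar m_t(z_0)$, use the real parts of the Taylor coefficients of this $F$ in the variable $(y-y_Q)/h$. For other cubes use zero. Cauchy's estimate on the polydisc of radius $2h$ bounds the coefficient of index $a$ by $C2^{-|a|}$. Hence $\|\theta\|_F\le C$, and the truncation error on $Q$ is at most $C4^{-q}$.

If $\|y-\bar m_t(z)\|\le h$, the cube of $y$ is of the first kind. Both points then lie within $r_0/2$ of its $\bar m_t(z_0)$, where $F$ is Lipschitz, and (8) follows. Otherwise (8) holds by boundedness.

**Step 4: the operator $H_b$.** Condition also on the earlier rounds. We claim that
$$
\|H_b\|\le C,\qquad\|I-\mathrm EH_b\|\le C(\kappa_b+\epsilon),\qquad\|(I-\mathrm EH_b)\Phi\|\le C\sqrt{n/B}, \tag{9}
$$
with $C$ independent of $\epsilon$, $K_2$ and $c_0$.

Put $\Psi=\Phi\Sigma^{-1/2}$. Then $\|\Psi\|\le1$, and its rows satisfy $\|\psi_i\|^2\le c_0/q$. Let
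$$
\Sigma_b=\Sigma^{-1/2}(\lambda I+\Phi^\top R_b\Phi)\Sigma^{-1/2}=I+\Psi^\top(R_b-I)\Psi .
$$
If $\Sigma_b\succeq(\pi_0/2)I$, then
$$
I-H_b=(I-R_b)(I-\Psi\Sigma_b^{-1}\Psi^\top R_b),\qquad
(I-H_b)\Phi=\lambda(I-R_b)\Psi\Sigma_b^{-1}\Sigma^{-1/2}. \tag{10}
$$
Otherwise $H_b=0$. This gives the first bound in (9).

Write $\bar R=\mathrm ER_b$. Since $\bar R\succeq\pi_0I$, we have $\mathrm E\Sigma_b\succeq\pi_0I$. Also $\|\mathrm E\Sigma_b-I\|\le\kappa_b$. The matrix $\Sigma_b-\mathrm E\Sigma_b$ is a sum of independent centred matrices whose norms and total variance are at most $Cc_0/q$. For small $c_0$, the matrix Bernstein inequality (Tropp, 2012) gives
$$
P(\|\Sigma_b-\mathrm E\Sigma_b\|>\epsilon)\le2p\exp(-c\epsilon^2q/c_0)\le\epsilon/B .
$$
Outside this event, (10) holds and $\|\Sigma_b^{-1}-I\|\le C(\kappa_b+\epsilon)$. The third bound in (9) follows from $\|\Sigma^{-1/2}\|\le\lambda^{-1/2}$ and $\|\Phi\|\le C\sqrt n$. Moreover, $I-\mathrm EH_b$ is within $C(\kappa_b+\epsilon)$ of
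$$
\mathrm E\{(I-R_b)(I-\Psi\Psi^\top R_b)\}=(I-\bar R)(I-\Psi\Psi^\top\bar R)+\operatorname{diag}(\|\psi_i\|^2\operatorname{Var}R_{bi}).
$$
This matrix has norm at most $C(\kappa_b+c_0)$, which proves the second bound.

**Step 5: contraction.** Let $e_t^2=n^{-1}\sum_{i\in I_t}\|Y_i^t-\bar m_t(z_i)\|^2$. Take $t\ge2$ and $b$ in batch $t$, and restrict all matrices to $I_t$. Applying (8) with $\bar m_{t-1}$ gives $m_b(Z)=\Phi\theta_b+E_b$, where $\|E_b\|_F\le C\sqrt n(e_{t-1}+1/B)$. By (6),
$$
m_b(Z)-\mathrm E(H_bX_b)=(I-\mathrm EH_b)(\Phi\theta_b+E_b)+(\mathrm EH_b)\{m_b(Z)-m_b(U_{0l})\}.
$$
By (9), the batch average of this bias has Frobenius norm at most $C\sqrt n(\epsilon e_{t-1}+B^{-1/2})+C\delta$. The matrices $H_bX_b$ are conditionally independent, with squared Frobenius norm at most $Cn$. Clipping does not increase the error, since $\|\bar m_t(z_i)\|\le2M$. For small $\epsilon$ we obtain
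$$
\mathrm Ee_t^2\le\tfrac14\mathrm Ee_{t-1}^2+C(2^{-t}+\delta^2/n).
$$
As $e_1\le C$, it follows that $\mathrm Ee_q^2\le Cr_*$.

Finally, apply (8) to $\bar m_q$ with $f$ the identity. Set $z_i^\circ=\theta^\top\phi(Y_i^q)$ for $i\in I_q$, and $z_i^\circ=z_i$ otherwise. These rows are bounded by a constant $M_1$, and Markov's inequality completes the proof. ∎

### S3 Proof of Theorem 1

The two stages use disjoint edges, so we may fix $\mathcal V$ and $Z^\circ$ as in Proposition 1. For functions of quadruples, let $\langle f,g\rangle$ be the average of $f_\tau g_\tau$, with norm $\|\cdot\|$.

**Step 1: variance.** The variable $T^l_\tau$ is independent of $T^l_{\tau'}$ unless the two involve a common node pair. This happens for $O(n^2)$ quadruples $\tau'$. The covariance is $O(\rho_l^2)$ for the $O(1)$ quadruples that require the same two edges, and $O(\rho_l^3)$ for the others. Bounding the covariance matrix by its absolute row sums gives
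$$
\operatorname{Var}\langle\rho_l^{-2}T^l,f\rangle\le C\,\frac{n^2\rho_l^3+\rho_l^2}{n^4\rho_l^4}\|f\|^2\le\frac{C\|f\|^2}{\omega_l}.
$$
Therefore $\operatorname{Var}\langle T,f\rangle\le C\|f\|^2/\Omega$.

Put $G^\circ=Z^\circ Z^{\circ\top}$ and $\Gamma^\circ=\Gamma(G^\circ)$. Let $\mathcal L$ be the span of the functions $\ell'(\Gamma^\circ)\Gamma(\Delta)$ and $\Gamma(\Delta)\Gamma(\Delta')$, over symmetric $\Delta,\Delta'$ with columns in $\mathcal V$. Its dimension is at most $2(\dim\mathcal V)^4\le C\Lambda$. Let $\chi$ be the norm of the projection of $T-\mathrm ET$ onto $\mathcal L$. Summing over an orthonormal basis gives $\mathrm E\chi^2\le C\Lambda/\Omega$.

**Step 2: basic inequality.** Let $g=\Gamma(\hat G-G^\circ)$, which is bounded. Since $G^\circ$ is feasible and $\ell$ is strongly convex on bounded sets,
$$
0\ge\langle T,\ell'(\Gamma^\circ)g+cg^2\rangle\ge\langle\mathrm ET,\ell'(\Gamma^\circ)g\rangle+c'\|g\|^2-C\chi\|g\|. \tag{11}
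$$
Here we used $\mathrm ET_\tau\ge c$ and $\|g^2\|\le C\|g\|$.

Pair $\tau=(i,j,i',j')$ with $\tau^*=(i,j',i',j)$. Then $\Gamma_{\tau^*}=-\Gamma_\tau$. By (1), $\mathrm ET^l_\tau=e^{\Gamma^l_\tau}\mathrm ET^l_{\tau^*}$, where $\Gamma^l=\Gamma(U_{0l}U_{0l}^\top)$ and $U_{00}=Z$. Consequently
$$
\mathrm ET^l_\tau\,\ell'(\Gamma^\circ_\tau)-\mathrm ET^l_{\tau^*}\,\ell'(-\Gamma^\circ_\tau)
=\mathrm ET^l_{\tau^*}\,\frac{e^{\Gamma^\circ_\tau}-e^{\Gamma^l_\tau}}{1+e^{\Gamma^\circ_\tau}} .
$$
Also $\|\Gamma^\circ-\Gamma^l\|\le C\|Z^\circ-U_{0l}\|_F/\sqrt n\le C\sqrt{r_*}$. The first term on the right of (11) is thus at least $-C\sqrt{r_*}\|g\|$. With $G^*=JZZ^\top J$, we conclude that $\|\Gamma(\hat G-G^*)\|^2\le C(r_*+\chi^2)$.

**Step 3: recovering $Z$.** The kernel of $\mathcal U$ consists of the matrices $a1^\top+1a^\top+\operatorname{diag}(b)$, on which $\Gamma$ vanishes. Let $\Delta$ be in the range of $\mathcal U$, with mean squared off-diagonal entry $s$. Over quadruples, $\Delta_{ij}\Delta_{ij'}$ has average $-s/(n-2)$, and $\Delta_{ij}\Delta_{i'j'}$ has average $2s/\{(n-2)(n-3)\}$. Hence $\|\Gamma(\Delta)\|^2\ge4s$, and
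$$
n^{-2}\|\mathcal U(\hat G-G^*)\|_F^2\le C(r_*+\chi^2).
$$

Now let $\Delta=JZ^{(s)}Z^{(s)\top}J-G^*$. It has zero row sums, so $(I-\mathcal U)\Delta=J\operatorname{diag}(b)J$ for some $b$. Then
$$
(1-2/n)\|b\|^2\le\|(I-\mathcal U)\Delta\|_F^2=\sum_ib_i\Delta_{ii}.
$$
It follows that $\|(I-\mathcal U)\Delta\|_F^2\le2\sum_i\Delta_{ii}^2\le Cn\operatorname{err}(Z^{(s)})$, because all rows are bounded. By (5),
$$
\operatorname{err}(Z^{(s+1)})\le C(r_*+\chi^2)+Cn^{-1}\operatorname{err}(Z^{(s)}).
$$
The last coefficient is at most $1/2$ for $n\ge C_0$, and $2^{-q}\le C/D$. Markov's inequality for $\chi^2$ completes the proof. ∎

### S4 Proof of Theorem 2

We construct two nearly equal mixtures by duality, in the tradition of Lepski et al. (1999). The key observation concerns latent coordinates that are integers. Adding $2\pi\mathrm i$ to one node's coordinate changes no edge odds. Adding it to the coordinates of two nodes changes only the odds of the edge between them. The next lemma converts these complex shifts into signed mixtures of real ones.

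**Lemma 2.** *Let $r\le4$ and $t\ge1$ be integers. Let $\mathcal Q$ be the set of forms $Q(v)=\sum_{j<j'}a_{jj'}v_jv_{j'}$ on $\mathbb R^r$ with $a_{jj'}\in\{0,1\}$. For every real function $f$ on $\{0,\dots,t\}^r\times\mathcal Q$, there is a signed measure $\mu$ on $[0,1]^r$ such that*
$$
f(x,Q)=\int e^{v^\top x+Q(v)}\,d\mu(v)\quad\text{for all }(x,Q),\qquad\|\mu\|_{TV}\le e^{Ct}\|f\|_\infty .
$$

*Proof.* For real coefficients $\alpha$, let $F(v)=\sum_{x,Q}\alpha_{x,Q}e^{v^\top x+Q(v)}$. It suffices to prove
$$
\|\alpha\|_1\le e^{Ct}\sup_{[0,1]^r}|F|. \tag{12}
$$
Indeed, $F\mapsto\sum\alpha_{x,Q}f(x,Q)$ is then a well-defined functional of norm at most $e^{Ct}\|f\|_\infty$. The Hahn–Banach and Riesz theorems provide $\mu$.

Write $\|F\|_R$ for the supremum on the polydisc of radius $R$. Choose $v_0\in\mathbb Z^r$ at which the forms in $\mathcal Q$ take distinct values. For $\vartheta\in[0,2\pi]^r$ and integers $s\ge0$,
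$$
F(\mathrm i\vartheta+2\pi\mathrm isv_0)=\sum_Qp_Q(\vartheta)\,e^{-Q(\vartheta+2\pi sv_0)},\qquad p_Q(\vartheta)=\sum_x\alpha_{x,Q}e^{\mathrm i\vartheta^\top x}.
$$
The sequences $s\mapsto e^{-Q(\vartheta+2\pi sv_0)}$ have different growth rates, so they are linearly independent. By compactness, a fixed finite range of $s$ gives a matrix whose least singular value is bounded below uniformly in $\vartheta$. Hence $|p_Q(\vartheta)|\le C\|F\|_R$ for an absolute constant $R\ge1$. Taking Fourier coefficients gives
$$
\|\alpha\|_1\le C(t+1)^4\|F\|_R. \tag{13}
$$

By Bernstein's growth inequality in each variable, a polynomial $P$ of degree $m$ satisfies $\|P\|_R\le C_R^m\sup_{[0,1]^r}|P|$, with $C_R\ge1$. Put $R'=2C_RR$. The Taylor polynomial of $F$ of degree $m$ has error at most $(2C_R)^{-m}\|F\|_{R'}$ on the polydisc of radius $R$. Therefore
$$
\|F\|_R\le C_R^m\sup_{[0,1]^r}|F|+2^{1-m}\|F\|_{R'},\qquad\|F\|_{R'}\le e^{Ct}\|\alpha\|_1 .
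$$
Insert this in (13), take $m$ to be a large multiple of $t$, and absorb the last term. This proves (12). ∎

**Step 1: the hypotheses.** In the base configuration all $\beta^l_v$ are zero. The latent vectors are spread as evenly as possible over $\{0,1\}^k$, both among the shared nodes and among the extra nodes of each source. Let $b_v$ be the first coordinate of node $v$.

Let $Z_\eta$ be the shared latent matrix with its first column multiplied by $1+\eta$. We test $Z=Z_0$ against $Z=Z_\eta$, with $U_{0l}=Z$ in both cases. The separation is
$$
\min_O\|JZ_\eta-JZ_0O\|_F\ge\|JZ_\eta\|_F-\|JZ_0\|_F\ge c\eta\sqrt n. \tag{14}
$$

Fix one source and drop its index. Let $P$ be its base law, with norms $\|\cdot\|_p$. A *perturbation* is a vector $\xi\in[0,1]^N$ with at most four nonzero entries. It adds $\xi_i$ to the degree parameter of shared node $i$, and $\xi_j$ to the first latent coordinate of extra node $j$. Conditions (C0)–(C2) continue to hold for $n\ge C_0$ and $\eta\le1$. The resulting law has $P$-density proportional to
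$$
W_{\eta,\xi}=\exp\sum_{v<v'}A_{vv'}\{\Theta_{vv'}(\eta,\xi)-\Theta_{vv'}(0,0)\}.
$$
Any positive combination of the $W_{\eta,\xi}$ over $\xi$, once normalized, is therefore a mixture of admissible laws with shared matrix $Z_\eta$.

**Step 2: approximating the score.** Let $\mathcal C$ be the set of shared nodes with $b_i=1$, and let $e_1$ be the number of edges inside $\mathcal C$. For an extra node $j$, let $x_j=\sum_vA_{jv}b_v$. Its number of neighbours in $\mathcal C$ is
$$
y_j=x_j-\sum_{j'\text{ extra}}A_{jj'}b_{j'} .
$$
Then $\log W_{\eta,0}=\eta Y+\eta^2e_1$, where $Y=\sum_jb_jy_j+2e_1$.

We construct a polynomial $Y_0$ of degree at most two with
$$
\|Y-Y_0\|_2^2\le C\omega. \tag{15}
$$
Its variables are the degrees of shared nodes, the $x_j$, and the edges $A_{jj'}$ between extra nodes. If $n^2\rho\ge1$, take $Y_0=\sum_jb_jy_j+2\mathrm Ee_1$. If $n^2\rho<1$, take
$$
Y_0=\sum_jb_jy_j+\zeta(\zeta-1),\qquad\zeta=\sum_{i\in\mathcal C}\deg(i)-\sum_jy_j .
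$$
Here $\zeta$ counts the endpoints in $\mathcal C$ of the edges among shared nodes. Let $m$ be the number of those edges. When $m\le1$ we have $\zeta(\zeta-1)=2e_1$. Hence $|Y-Y_0|\le4m^21\{m\ge2\}$. The $s$th factorial moment of $m$ is at most $(Cn^2\rho)^s$, which gives (15).

**Step 3: representing $Y_0$.** Let $t\ge\log N$ be an integer, and let $\mathcal E$ be the event that all degrees are at most $t$. Each monomial of $Y_0$ involves at most four nodes. For $\xi$ supported on these nodes,
$$
W_{0,\xi}=\exp\Big\{\sum_{i\text{ shared}}\xi_i\deg(i)+\sum_{j\text{ extra}}\xi_jx_j+\sum_{j<j'\text{ extra}}A_{jj'}\xi_j\xi_{j'}\Big\}.
$$
Lemma 2 thus represents the monomial on $\mathcal E$, with $\|f\|_\infty\le t^2$. The absolute coefficients of $Y_0$ sum to at most $CN^4$. Adding the representations gives a signed measure $\mu=\mu_+-\mu_-$ on perturbations with
$$
Y_0=\int W_{0,\xi}\,d\mu\ \text{ on }\mathcal E,\qquad\|\mu\|_{TV}\le e^{C_3t},
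$$
where $C_3$ does not depend on $t$.

A perturbation changes at most $4N$ log-odds, each by at most $3$, so $\|W_{0,\xi}\|_4\le e^{Cd}$. Also $P(\mathcal E^c)\le N(Cd/t)^t$. Take $t=\lceil C_4(\bar d+\log\bar N)\rceil$ with $C_4$ large. Hölder's inequality gives
$$
\Big\|Y_0-\int W_{0,\xi}\,d\mu\Big\|_2\le(N^C+e^{C_3t+Cd})\{N(C/C_4)^t\}^{1/4}\le e^{-t}\le\sqrt\omega. \tag{16}
$$
The last step uses $\omega\ge\rho^2\ge N^{-2}$.

**Step 4: the mixtures.** Let $Q_0$ and $Q_1$ have $P$-densities proportional to
$$
F_0=1+\eta\int W_{0,\xi}\,d\mu_+,\qquad F_1=W_{\eta,0}+\eta\int W_{\eta,\xi}\,d\mu_- .
$$
They are mixtures under $Z_0$ and $Z_\eta$, respectively, and
$$
F_1-F_0=\eta\Big(Y-\int W_{0,\xi}\,d\mu\Big)+(W_{\eta,0}-1-\eta Y)+\eta\int(W_{\eta,\xi}-W_{0,\xi})\,d\mu_- .
$$
We have $|\log(W_{\eta,\xi}/W_{0,\xi})|\le C\eta N^2$. For $\eta\le N^{-2}$, the last two terms therefore have $L^2$ norm at most $\eta^2e^{Ct}$. By (15) and (16), $\|F_1-F_0\|_2\le C\eta\sqrt\omega$ whenever $\eta\le e^{-C_5t}$, for a large constant $C_5$. Since $F_0\ge1$, the squared Hellinger distance satisfies
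$$
H^2(Q_0,Q_1)\le4\|\sqrt{F_1}-\sqrt{F_0}\|_2^2\le4\|F_1-F_0\|_2^2\le C\eta^2\omega .
$$

Use these mixtures independently in all sources. The target contributes at most $C\eta^2n^2\rho_0=C\eta^2\omega_0$. The joint laws then have squared Hellinger distance at most $C\eta^2\Omega$. For $\eta=\min(c\Omega^{-1/2},e^{-C_5t})$, their total variation distance is at most $1/2$. By (14), every estimator has error at least $c\eta^2$ with probability at least $1/4$ at some admissible parameter. This proves the third term of the theorem.

**Step 5: the first two terms.** Start from the base configuration, and fix an evenly spread half of the shared nodes. Add $\eta s_i$, with $s_i\in\{0,1\}$ and $\eta\le c$, to the first coordinates of the others. Call the result $Z^s$.

For any $O$ and $a$, the fixed half gives
$$
\|Z^s-Z^{s'}O-1a^\top\|_F\ge c\sqrt n(\|O-I\|+\|a\|).
$$
By the triangle inequality, $\min_O\|JZ^s-JZ^{s'}O\|_F\ge c\|Z^s-Z^{s'}\|_F$. The Varshamov–Gilbert bound then yields $e^{cn}$ matrices with pairwise loss at least $c\eta^2$.

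If all networks use $Z^s$, the Kullback–Leibler divergences are at most $C\eta^2n(D+d_0)$. If only the target uses $Z^s$, they are at most $C\eta^2nd_0$, and (C2) holds for $\eta^2\le\delta^2/n$. Fano's inequality (Tsybakov, 2009) gives the first and second terms, respectively. ∎

### S5 Proof of Theorem 3

From one source of degree $d$, we estimate each $\Theta_{ii'}$ between shared nodes with variance $C/d$ and bias $e^{-cd}$, conditionally on an event of high probability. The construction is a higher-order correction with sample splitting, in the spirit of Robins et al. (2008) and Bonhomme et al. (2024), carried to an order proportional to $d$.

**Step 1: a pilot.** Fix a small constant $\epsilon\le\nu/8$ and then a large constant $K$. Put $w=\lceil K/\rho\rceil$ and $r=\lfloor cd/K\rfloor$. Draw $9r$ disjoint random sets of $w$ extra nodes. They cover a small fraction of the extra nodes, so the undrawn nodes always have covariance at least $(\nu/2)I$. Each set is thus regular with conditional probability at least $0.99$.

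Use $r$ of the sets as probes, and group the others into $4r$ pairs $(S,S')$. Except with probability $Ce^{-cr}$, at least $0.9r$ probes and $2r$ pairs are regular.

For nodes $v,v'$ outside the probes, possibly equal, let $\hat\Theta_{vv'}$ be the median of the $r$ plug-in estimates. These estimates are independent given the sets. By Lemma 1, each regular probe has error at most $\epsilon$ with probability at least $0.9$. Hence $\Delta=\Theta-\hat\Theta$ satisfies $\|\Delta\|_{\max}\le\epsilon$, except with probability $CN^2e^{-cr}$.

Condition on the sets and on the edges that touch probes, and suppose these events hold. Select $2r$ pairs $(S_s,S'_s)$ for which the $k$th singular value of $J\hat\Theta_{S'_sS_s}J/w$ is at least $\nu/8$. Every regular pair qualifies. Let $V_s$ consist of the shared nodes and the first $s$ selected pairs. *Fold* $s$ is the set of node pairs inside $V_s$ but not inside $V_{s-1}$. The edges in different folds are conditionally independent.

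**Step 2: an exact identity.** Write $S=S_s$ and $S'=S'_s$. Let $a$ and $a'$ hold the top $k$ right and left singular vectors of that matrix, divided by $\sqrt w$. Their columns sum to zero. Their entries are $O(1/w)$, by the singular vector equations.

Let a bar denote averaging over a set. For $v,v'\in V_{s-1}$,
$$
\Theta_{vv'}=\Theta_{v\bar S}+\Theta_{\bar S'v'}-\Theta_{\bar S'\bar S}
+(\Theta_{vS}-\Theta_{\bar S'S})a\,(a'^\top\Theta_{S'S}a)^{-1}a'^\top(\Theta_{S'v'}-\Theta_{S'\bar S}). \tag{17}
$$
To verify this, note that $a'^\top\Theta_{S'S}a=(a'^\top Z_{S'})(Z_S^\top a)$, where $Z_S$ and $Z_{S'}$ hold the latent vectors of the two sets. This matrix is invertible for small $\epsilon$. The last term of (17) therefore equals $(z_v-\bar z_{S'})^\top(z_{v'}-\bar z_S)$, as required.

Substitute $\Theta=\hat\Theta+\Delta$ in (17) and expand the inverse. This expresses $\Delta_{vv'}$ as a power series, with known coefficients, in the entries $\Delta_e$ of fold $s$. For $p\ge1$, the absolute coefficients of degree $p$ sum to at most $C^p$. Each linear coefficient is $O(1/w)$.

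Put $Y_e=\{A_e-\sigma(\hat\Theta_e)\}/\sigma'(\hat\Theta_e)$. Then $\operatorname{Var}Y_e\le C/\rho$, and
$$
\mathrm EY_e=\frac{e^{\Delta_e}-1}{1+\sigma(\hat\Theta_e)(e^{\Delta_e}-1)}=\Delta_e+\sum_{p\ge2}q_{ep}\Delta_e^p,\qquad|q_{ep}|\le C^p .
$$
Replace each linear term $\Delta_e$ by $\mathrm EY_e-\sum_pq_{ep}\Delta_e^p$. On $V_{s-1}\times V_{s-1}$ we obtain
$$
\Delta=\mathrm E\xi^s+\sum_{p\ge2}Q^s_p[\Delta,\dots,\Delta]. \tag{18}
$$
Here $\xi^s$ is a known affine function of the $Y_e$ in fold $s$. Each $Q_p^s$ is a known $p$-linear map of arrays indexed by $V_s\times V_s$. In each output entry, its absolute coefficients sum to at most $C^p$.

Let $\|X\|$ be the largest $L^2$ norm of an entry of $X$. By (18), the entries of $\mathrm E\xi^s$ are at most $2\epsilon$ in absolute value. The entries of $\xi^s$ have variance at most $C/(w\rho)\le C/K$, so $\|\xi^s\|\le3\epsilon$. For independent arrays,
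$$
\|Q^s_p[X_1,\dots,X_p]\|\le C^p\prod_j\|X_j\|. \tag{19}
$$

**Step 3: expansion over trees.** Consider ordered rooted trees in which no vertex has exactly one child. For the one-vertex tree $\mathsf t$, put $X^{s,\mathsf t}=\xi^s$. If the root of $\mathsf t$ has subtrees $\mathsf t_1,\dots,\mathsf t_p$, put
$$
X^{s,\mathsf t}=Q^s_p[X^{s_1,\mathsf t_1},\dots,X^{s_p,\mathsf t_p}],\qquad s_1=s+1,\quad s_{j+1}=s_j+|\mathsf t_j| .
$$
This array uses only folds $s,\dots,s+|\mathsf t|-1$, and its arguments are independent.

Let $X^{s,m}$ be the sum over trees with $m$ vertices. There are at most $4^m$ such trees, and each has at least $m/2$ leaves. For small $\epsilon$, (19) gives
$$
\|X^{s,m}\|\le(4C)^m(3\epsilon)^{m/2}\le2^{-m}. \tag{20}
$$
On pairs of shared nodes, define
$$
\tilde\Theta=\hat\Theta+\frac1r\sum_{s=1}^r\sum_{m=1}^rX^{s,m}.
$$

To bound the bias, fix $s$ and start from $\Delta$. Apply (18) $r$ times, each time to the leftmost remaining factor $\Delta$ of every term, using fold $s+j-1$ at the $j$th application. By independence, the terms with no remaining factor are exactly the $\mathrm EX^{s,\mathsf t}$ with $|\mathsf t|\le r$. The other terms correspond to distinct trees with more than $r$ vertices, whose unexpanded leaves carry $\Delta$. The argument for (20) bounds their sum by $2^{-r}$. So each entry of $\tilde\Theta$ has bias at most $2^{-r}$.

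For the variance, $X^{s,m}$ and $X^{s',m}$ are independent when $|s-s'|\ge m$. Each entry of $\tilde\Theta$ thus has standard deviation at most $\sum_m2^{-m}\sqrt{2m/r}\le C/\sqrt d$.

**Step 4: averaging the sources.** Since $d_l\ge C_1\log(N_lL)$, the events of Step 1 hold in all sources with probability at least $0.95$. Also $\sum_ld_le^{-cd_l}\le1$, so the biases, weighted by $d_l/D$, total at most $1/D$.

Let $H$ be the symmetrization of $\sum_l(d_l/D)J\tilde\Theta^lJ$. If the selection in Step 1 is impossible in some source, set $H=0$. On the shared nodes, $J\Theta^lJ=JU_{0l}U_{0l}^\top J$. Conditionally on the events of Step 1, independence of the sources and (C2) give
$$
n^{-2}\mathrm E\|H-JZZ^\top J\|_F^2\le Cr_*.
$$
By (5) and Markov's inequality, $\hat Z=\mathcal S(H)$ proves the theorem. ∎

### S6 Proof of Corollary 1

Under the stated assumptions, the first two terms of Theorem 2 have order $r_*$. Write $\omega$ for the common value of $\omega_1,\dots,\omega_L$.

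For (a), the condition $n^2\ge N\Lambda$ gives $\Omega\ge Ld\Lambda$, so Theorem 1 applies. The other case is Theorem 3.

For (b), we have $\omega\ge N^{-2}$ and $\omega_0\le N^2$. Hence $1/\Omega\asymp1/(L\omega)=\gamma$, and $1/\Omega$ attains the last minimum in Theorem 2. Theorem 1 gives the upper bound.

For (c), combine Theorems 1 and 2 with Theorem 3 applied to $\min(L,\lceil e^{cd}\rceil)$ of the sources. ∎
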